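\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathbb{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\ex}{\operatorname{ex}}

\begin{document}

\title{Larger Permutation Codes Correcting a Few Errors in the Cayley Metric and Kendall $\tau$-Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $C(n,d)$ and $K(n,d)$ denote the largest sizes of permutation codes of length $n$ and minimum distance $d$ in the Cayley metric and in the Kendall $\tau$-metric. For $2\le t\le n^{1/40}$ and $n\to\infty$ we prove
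\[
C(n,2t+1)\ge(1-o(1))\,\kappa_t\,\frac{n!}{n^{4t-1}},
\qquad
\kappa_t=\frac{4^t\,(2t)!\,(4t-1)^{4t-1}}{2\,(4t)^{4t+1}} .
\]
This is $\Omega(n/t^2)$ times the Gilbert--Varshamov bound, where Nguyen obtained a factor $\Omega_t(\log n)$. It also exceeds the bound that can be deduced from algebraic codes in the Hamming metric. For fixed $t$ that bound has the same power of $n$, and we gain the factor $\kappa_t>1$, which grows superexponentially in $t$. For $\log n\le t\le n^{1/40}$ we gain a factor of at least $n^{0.9}$ over both the algebraic bound and the Gilbert--Varshamov bound. The proof shows that almost every permutation lies in a bipartite component of a randomly hashed conflict graph. For fixed $t\ge2$ we also prove $K(n,2t+1)\ge(1-o(1))\,n!/((t+1)n^t)$, where the previous bound had $2t+1$ in place of $t+1$.
\end{abstract}

\section{Introduction}

Permutation codes are subsets of the symmetric group $\cS_n$ whose elements are far apart in a given metric. They go back to Slepian~\cite{slepian}, and much of the recent interest comes from rank modulation for flash memories~\cite{jsb,bm}. We consider two metrics. The Cayley metric counts the transpositions needed to turn one permutation into another, and the Kendall $\tau$-metric counts adjacent transpositions. The largest sizes of codes with minimum distance at least $d$ are denoted by $C(n,d)$ and $K(n,d)$. A code of distance $2t+1$ corrects $t$ errors. Recent upper bounds for both metrics can be found in~\cite{abiad}.

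The basic lower bound is the Gilbert--Varshamov (GV) bound. Following Jiang and Vardy~\cite{jv}, Nguyen~\cite{nguyen} improved it in both metrics by counting triangles, and obtained
\begin{equation}\label{eq:nguyen}
C(n,d+1)\ge\Omega_d\!\left(\frac{n!\log n}{n^{2d}}\right),\qquad
K(n,d+1)\ge\Omega_d\!\left(\frac{n!\log n}{n^{d}}\right).
\end{equation}
For fixed distance, algebraic constructions give more. Jin~\cite{jin} and Wang, Zhang, Yang and Ge~\cite{wzyg} gained a factor of order $n$ over the GV bound in the Hamming metric; see also Micheli and Neri~\cite{mn}. Their codes are Cayley codes as well, and give $C(n,2t+1)\ge(1-o(1))\,n!/n^{4t-1}$. In the Kendall $\tau$-metric, Barg and Mazumdar~\cite{bm} proved that $K(n,2t+1)=\Theta_t(n!/n^t)$, and the constant in the lower bound was raised to $1/(2t+1)$ in~\cite{wzyg}. For fixed $t\ge 2$ these are the strongest bounds we know of, so we measure our results against them as well as against~\eqref{eq:nguyen}.

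We improve both algebraic bounds for every fixed $t\ge2$. In the Cayley metric the gain is a factor $\kappa_t$, where
\[
\kappa_2>1.17,\qquad \kappa_3>61,\qquad \kappa_4>7600,\qquad \kappa_t=t^{(2+o(1))t}.
\]
Our Cayley bound holds uniformly for $2\le t\le n^{1/40}$, and it stays a factor $\Omega(n/t^2)$ above the GV bound in this whole range. The algebraic bound, by contrast, has dropped below the GV bound by the time $t$ reaches $\log n$. In the Kendall $\tau$-metric the gain is a factor $(2t+1)/(t+1)$. For fixed $t$ we do not improve the Cayley exponent $4t-1$, and we obtain nothing new for $t=1$.

The work closest in method is that of En Gad~\cite{engad} on deletion codes. From it we take the plan of using a random linear hash with about $n$ times fewer values than the GV argument needs, and separating the remaining conflicts by a two-colouring. To pass the algebraic bound with this plan we can afford no logarithmic loss, and at $t=2$ almost no constant loss. Our contribution is an exploration process on the cells of the permutation matrix, together with a weighted count of its histories that is accurate enough for this purpose. The Kendall bound is a short modification of the construction in~\cite{wzyg}.

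Section~\ref{sec:results} fixes notation and states the results. Section~\ref{sec:graph} introduces the hashed graph and gives a criterion for a component to be bipartite. Section~\ref{sec:proofs} contains the proofs of the two theorems.

\section{Basic Notation and Statement of Results}\label{sec:results}

We write $[n]=\{1,\dots,n\}$, and logarithms are natural. A permutation $\pi\in\cS_n$ is written as $(\pi_1,\dots,\pi_n)$, and $\cyc(\pi)$ is its number of cycles, fixed points included.

\begin{definition}
A \emph{transposition} exchanges the entries in two positions. It is \emph{adjacent} if the positions are consecutive. The Cayley distance $d_C(\sigma,\tau)$ is the length of a shortest sequence of transpositions taking $\sigma$ to $\tau$. The Kendall $\tau$-distance $d_K(\sigma,\tau)$ is defined in the same way with adjacent transpositions.
\end{definition}

Cayley's formula states that $d_C(\sigma,\tau)=n-\cyc(\sigma^{-1}\circ\tau)$; see~\cite[p.~118]{diaconis}. Let $V(n,d)$ be the size of a Cayley ball of radius $d$. The GV and sphere-packing bounds are
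\[
\frac{n!}{V(n,2t)}\le C(n,2t+1)\le\frac{n!}{V(n,t)} .
\]
The algebraic bound mentioned in the introduction comes from the following result.

\begin{proposition}[\cite{jin,wzyg} for primes, {\cite[Theorem 4.6]{mn}} in general]\label{prop:jin}
If $q\ge n$ is a prime power and $2<D<n$, then $\cS_n$ contains a code with minimum Hamming distance at least $D$ and size at least $n!/q^{D-2}$.
\end{proposition}

A transposition changes two entries. Taking $D=4t+1<n$ therefore gives
\begin{equation}\label{eq:jin}
C(n,2t+1)\ge n!/q^{4t-1}.
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:cayley}
Let $2\le t\le n^{1/40}$ and
\[
\kappa_t=\frac{4^t\,(2t)!\,(4t-1)^{4t-1}}{2\,(4t)^{4t+1}} .
\]
Then, as $n\to\infty$ and uniformly in $t$,
\[
2\,C(n,2t+2)\ \ge\ C(n,2t+1)\ \ge\ (1-o(1))\,\kappa_t\,\frac{n!}{n^{4t-1}}
\ \ge\ (1-o(1))\,\frac{n}{32\,\mathrm{e}\,t^2}\cdot\frac{n!}{V(n,2t)} .
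\]
\end{theorem}

We have $\kappa_2=192\cdot7^7/8^9>1.17$ and $\kappa_t\ge4^t(2t)!/(32\,\mathrm{e}\,t^2)$. Hence, for large $n$, Theorem~\ref{thm:cayley} improves~\eqref{eq:jin} throughout its range. If moreover $t\ge\log n$, then $\kappa_t\ge n$, and the theorem exceeds both~\eqref{eq:jin} and the GV bound by a factor of at least $n^{0.9}$.

For the Kendall $\tau$-metric we prove the following.

\begin{theorem}\label{thm:kendall}
Let $n,t\ge2$, let $q\ge n-1$ be a prime power, and put $m=(q^{t+1}-1)/(q-1)$. Then
\[
2\,K(n,2t+2)\ \ge\ K(n,2t+1)\ \ge\ \frac{n!}{(t+1)\,m}.
\]
In particular, $K(n,2t+1)\ge(1-o(1))\,n!/((t+1)n^t)$ for fixed $t\ge2$.
\end{theorem}

For $t=2$, the constant $3$ was proposed in~\cite[Section 4]{wzyg}, subject to a conjecture on irreducible quadratics. Theorem~\ref{thm:kendall} reaches it without that conjecture.

\section{Graph Theory Perspective}\label{sec:graph}

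In this section and in the proof of Theorem~\ref{thm:cayley} we put
\[
d=2t,\qquad r=2d=4t\ge8 .
\]

\subsection{Trades and the hashed graph}

A \emph{cell} is a pair $(a,b)\in[n]^2$, with \emph{row} $a$ and \emph{column} $b$. We identify a permutation $\pi$ with the set of cells $\{(a,\pi_a):a\in[n]\}$. For $s\ge 2$, let $D_s$ be the set of permutations $\rho$ of $[s]$ that have no fixed point and satisfy $s-\cyc(\rho)\le d$. Such a permutation has at most $s/2$ cycles, so $D_s$ is empty for $s>r$.

\begin{definition}
A \emph{trade} of size $s$ is a pair $e=(P,Q)$ of the form
\[
P=\{(a_i,b_i):i\in[s]\},\qquad Q=\{(a_i,b_{\rho(i)}):i\in[s]\},
\]
where the $a_i$ are distinct, the $b_i$ are distinct, and $\rho\in D_s$. Its set of rows is $R_e=\{a_1,\dots,a_s\}$, and its \emph{reverse} is the trade $(Q,P)$.
\end{definition}

The sets $P$ and $Q$ are disjoint. Since $D_s$ is closed under conjugation, each of the $s!$ orderings of $P$ presents $e$ in this form, with a unique $\rho\in D_s$. By Cayley's formula, $(\sigma\setminus\tau,\tau\setminus\sigma)$ is a trade whenever $0<d_C(\sigma,\tau)\le d$.

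\begin{lemma}\label{lem:cs}
Let $c_s=|D_s|/s!$. Then $c_r=1/(2^dd!)$, and $c_{r-j}\le r^{3j}c_r$ for $0\le j\le r-2$. If $r^3=o(n)$, then $V(n,d)=(1+o(1))\,c_rn^r$.
\end{lemma}

\begin{IEEEproof}
The elements of $D_r$ are the products of $d$ disjoint $2$-cycles, which gives $c_r$. Let $j\ge1$, and suppose that $\rho\in D_{r-j}$ has exactly $u$ cycles of length two. Then $u\le d$ and
\[
2d-j\ge3\cyc(\rho)-u\ge3(d-j)-u,
\]
so $u\ge d-2j$. The proportion of permutations of a set that have exactly $u$ cycles of length two is at most $1/(2^uu!)\le r^{d-u}c_r$. Summing over $u$ gives $c_{r-j}\le2r^{2j}c_r\le r^{3j}c_r$. The last claim follows from
\[
V(n,d)=1+\sum_{s=2}^rc_s\,n(n-1)\cdots(n-s+1).
\]
\end{IEEEproof}

Let $p$ be an odd prime and let $f\in\F_p^{[n]^2}$. The \emph{hash} of a permutation $\sigma$ is $h(\sigma)=\sum_{z\in\sigma}f(z)$. The \emph{hashed graph} $\cG_f$ has vertex set $\cS_n$, and distinct $\sigma,\tau$ are adjacent if $d_C(\sigma,\tau)\le d$ and $h(\sigma)=h(\tau)$.

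To a trade $e=(P,Q)$ we associate the vector $v_e=\mathbf 1_Q-\mathbf 1_P\in\F_p^{[n]^2}$. We call $e$ \emph{silent} if $\langle f,v_e\rangle=0$. Thus the trade of every edge of $\cG_f$ is silent.

\begin{lemma}\label{lem:code}
If $B$ permutations lie in bipartite components of $\cG_f$, then $C(n,d+1)\ge B/(2p)$.
\end{lemma}

\begin{IEEEproof}
The larger sides of these components form an independent set of size at least $B/2$. At least a $1/p$ fraction of this set has one and the same hash value, and these permutations are at pairwise distance greater than $d$.
\end{IEEEproof}

\subsection{Exploring a component}

A component of $\cG_f$ may have exponentially many vertices, so we keep track only of the cells that they use. Fix $\pi\in\cS_n$ and an ordering of all trades, and start with $X=\pi$. As long as some silent trade $(P,Q)$ has $P\subseteq X$ and $Q\not\subseteq X$, \emph{accept} the first such trade and add $Q$ to $X$. The accepted trade is the \emph{owner} of those cells of $Q$ that were not already in $X$. From now on $X$ denotes the set of cells at the end of this process.

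Every accepted trade owns a cell that occurs in no earlier accepted trade. In particular, the vectors of the accepted trades are linearly independent. We call $\pi$ \emph{good} if every silent trade $(P,Q)$ with $P\cup Q\subseteq X$ is an accepted trade or the reverse of one.

\begin{lemma}\label{lem:good}
If $\pi$ is good, then its component in $\cG_f$ is bipartite.
\end{lemma}

\begin{IEEEproof}
At the end of the process, every silent trade with $P\subseteq X$ has $Q\subseteq X$. By induction along a path from $\pi$, every permutation in the component is a subset of $X$.

Define $g:X\to\F_2$ as follows. Put $g=0$ on $\pi$. When $(P,Q)$ is accepted, choose $g$ on the cells that it owns so that $\sum_{z\in P\cup Q}g(z)=1$. Give a permutation $\sigma$ in the component the colour $\sum_{z\in\sigma}g(z)$. As $\pi$ is good, the symmetric difference of two adjacent permutations in the component equals $P\cup Q$ for an accepted trade. Their colours therefore differ.
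\end{IEEEproof}

The \emph{history} $U(z)$ of a cell $z\in X$ is a set of accepted trades, defined recursively. If $z\in\pi$, then $U(z)=\emptyset$. If $z$ has owner $e=(P,Q)$, then
\[
U(z)=\{e\}\cup\bigcup_{z'\in P}U(z').
\]
The recursion terminates, because the cells of $P$ entered $X$ before $e$ was accepted.

The history of a sequence $\bz=(z_1,\dots,z_j)$ of cells of $X$ is $U=\bigcup_iU(z_i)$. Let $R$ consist of the rows of the cells $z_i$ and the rows of the trades in $U$. Let $\cH(\bz,U)$ be the hypergraph on $R$ with one edge $R_e$ for each $e\in U$. Its \emph{excess} is
\[
\ex(\bz,U)=(r-1)|U|-|R| .
\]
Adding an edge lowers the number of components of a hypergraph by at most $r-1$. Hence
\begin{equation}\label{eq:components}
\ex(\bz,U)\ge-\,(\text{number of components of }\cH(\bz,U)).
\end{equation}
The owner of a cell contains the row of that cell. Following the recursion, we see that
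\begin{equation}\label{eq:roots}
\text{every component of $\cH(\bz,U)$ contains the row of some $z_i$.}
\end{equation}
The next lemma bounds the excess when $\bz$ lists the cells of a trade.

\begin{lemma}\label{lem:excess}
Let $e_0=(P,Q)$ be a trade with $P\cup Q\subseteq X$. Let $\bz$ list the cells of $P$ and then those of $Q$, and let $U$ be its history.
\begin{enumerate}
\item[(a)] We have $\ex(\bz,U)\ge-r/2$.
\item[(b)] If $v_{e_0}$ lies in the span of $\{v_e:e\in U\}$, and neither $e_0$ nor its reverse is in $U$, then $\ex(\bz,U)\ge r/4$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) We claim that for each $z=(a,b)\in X$, the rows $a$ and $\pi^{-1}(b)$ are equal or are connected by the edges $R_e$ with $e\in U(z)$. This is clear for $z\in\pi$. Otherwise let $e=(P',Q')$ be the owner of $z$. Then $P'$ contains a cell $(a',b)$, and $a,a'\in R_e$. Applying the claim inductively to $(a',b)$ proves it for $z$.

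Write $P=\{(a_i,b_i)\}$ and $Q=\{(a_i,b_{\rho(i)})\}$. By the claim, the distinct rows $a_i$ and $a_{\rho(i)}$ both lie in the component of $\pi^{-1}(b_{\rho(i)})$. Together with~\eqref{eq:roots}, this shows that every component of $\cH(\bz,U)$ contains at least two rows of $e_0$. So there are at most $r/2$ components, and~\eqref{eq:components} applies.

(b) Write $v_{e_0}=\sum_{e\in I}\lambda_ev_e$, where $I\subseteq U$ and all $\lambda_e\ne0$. The nonzero entries of these vectors are $\pm1$, so $|I|=1$ would put $e_0$ or its reverse in $U$. Since $v_{e_0}\neq0$, it follows that $|I|\ge2$.

Let $R_I=\bigcup_{e\in I}R_e$. In a row that belongs to exactly one trade of $I$ there is no cancellation, so such a row belongs to $e_0$. There are at most $r$ of these rows. Counting incidences gives $2|R_I|-r\le r|I|$, and so, using $r\ge8$,
\[
(r-1)|I|-|R_I|\ge\Big(\frac r2-1\Big)|I|-\frac r2\ge\frac r2-2\ge\frac r4 .
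\]
Every row of $e_0$ lies in $R_I$. By~\eqref{eq:roots}, we can add the trades of $U\setminus I$ one at a time so that each contains a row already present. Each step adds one trade and at most $r-1$ rows, so the excess does not decrease.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:cayley} and Theorem~\ref{thm:kendall}}\label{sec:proofs}

For Theorem~\ref{thm:cayley} we choose $f$ at random and show, by a union bound over histories, that a given permutation is good with probability $1-o(1)$. The proof of Theorem~\ref{thm:kendall} is independent of Section~\ref{sec:graph}.

\subsection{Proof of Theorem~\ref{thm:cayley}}

Fix $\varepsilon\in(0,1)$ and let $n$ be large in terms of $\varepsilon$. All estimates below are uniform for $8\le r\le4n^{1/40}$. Put
\[
p_0=\frac{n^{r-1}}{2\kappa_t}=r^2\Big(\frac r{r-1}\Big)^{r-1}c_r\,n^{r-1}.
\]
Since $c_r\ge r^{-r/2}$ and $r-1\ge7r/8$, we have
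\begin{equation}\label{eq:p}
p_0\ge\big(n^{7/8}/\sqrt r\,\big)^r .
\end{equation}
By the prime number theorem, we can choose a prime $p$ with $(1+2\varepsilon)p_0\le p\le(1+3\varepsilon)p_0$. We also set
\[
\beta=1+\varepsilon,\quad
L=\Big\lceil\frac{2\log n}{\log\beta}\Big\rceil,\quad
N=2r+4r^2L,\quad
y=n^{9/10},\quad
x=\frac r{r-1}(n+Ny).
\]
Both $rNy/n$ and $r^3y/n$ are $O_\varepsilon(n^{-1/40}\log n)$. Therefore $n\le x\le2n$ and $r^2c_rx^{r-1}=(1+o(1))p_0$. Lemma~\ref{lem:cs} now gives
\[
\frac\beta p\sum_{s=2}^rs\,c_s\,y^{r-s}x^s
\le\frac{\beta\,r\,c_r\,x^r}{p\,(1-r^3y/x)}
=(1+o(1))\,\frac{\beta p_0}{p}\cdot\frac xr\le\frac xr .
\]
Since $n+Ny=x-x/r$, we obtain
\begin{equation}\label{eq:fixed}
n+Ny+\frac\beta p\sum_{s=2}^rs\,c_s\,y^{r-s}x^s\le x .
\end{equation}

Fix $\pi\in\cS_n$. Let $\bz$ be a sequence of cells and $U$ a set of at most $2rL$ trades. We call the pair $(\bz,U)$ \emph{feasible} if, for at least one $f$, the cells of $\bz$ lie in $X$ and $U$ is their history. The set of feasible pairs is thus a fixed set, independent of the random choice of $f$ made below.

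\begin{lemma}\label{lem:count}
For $1\le j\le2r$,
\[
\sum_{(\bz,U)}\Big(\frac\beta p\Big)^{|U|}y^{\ex(\bz,U)}\le\Big(\frac xy\Big)^j,
\]
where the sum is over all feasible pairs in which $\bz$ has length $j$.
\end{lemma}

\begin{IEEEproof}
We encode feasible pairs by weighted trees. A \emph{description} is a finite object of one of three types:
\begin{enumerate}
\item[(i)] a symbol $a\in[n]$, of weight $1$;
\item[(ii)] a pointer in $[N]$, of weight $y$;
\item[(iii)] a tuple $(\rho,i;T_1,\dots,T_s)$, where $2\le s\le r$, $\rho\in D_s$, $i\in[s]$, and $T_1,\dots,T_s$ are descriptions. Its weight is $\beta y^{r-s}/(s!\,p)$ times the product of the weights of $T_1,\dots,T_s$.
\end{enumerate}
By~\eqref{eq:fixed} and induction on the depth, the descriptions of any bounded depth have total weight at most $x$. Hence all descriptions have total weight at most $x$, and all $j$-tuples of descriptions, weighted by products, have total weight at most $x^j$.

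For each feasible pair $(\bz,U)$, fix one $f$ that realizes it. This fixes the owners of the cells. Let $s_e$ be the size of $e$, and choose an ordering of $P$ for every $e=(P,Q)\in U$. There are $\prod_{e\in U}s_e!$ such choices. We describe $z_1,\dots,z_j$ in turn while maintaining a list of cells, initially empty. A cell $z$ is described as follows.
\begin{itemize}
\item Suppose that $z=(a,\pi_a)\in\pi$. The first time $z$ is described, output the symbol $a$ and append $z$ to the list. On later occasions, output a pointer to $z$ in the list.
\item Suppose that the owner $e=(P,Q)$ of $z$ has not yet been expanded. Then \emph{expand} it. The ordering of $P$ determines $\rho$ and the index $i$ with $z=(a_i,b_{\rho(i)})$. Describe the cells of $P$ recursively and in order, obtaining $T_1,\dots,T_{s_e}$, and output $(\rho,i;T_1,\dots,T_{s_e})$. Then append the cells of $Q$ to the list in order.
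\item Suppose that the owner of $z$ has already been expanded. Then output a pointer to $z$ in the list.
\end{itemize}
Recursive calls involve only trades accepted earlier. So in the last case the expansion of the owner is complete, and $z$ is indeed on the list. Every trade of $U$ is expanded exactly once. The list has length at most $j+2r|U|\le N$, so all pointers lie in $[N]$.

Given $\pi$ and the resulting $j$-tuple, one can replay this procedure and recover $\bz$, $U$ and the chosen orderings. The encoding is therefore injective.

Altogether, the procedure makes $j+\sum_es_e$ calls to describe a cell. Exactly $|U|$ of these have type (iii). At most $|R|$ have type (i), since they describe distinct cells of $\pi$ whose rows lie in $R$. The others are pointers. Hence the exponent of $y$ in the weight of the tuple is at least
\[
\Big(j+\sum_{e\in U}s_e-|U|-|R|\Big)+\sum_{e\in U}(r-s_e)=j+\ex(\bz,U).
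\]
Summing over the orderings cancels the factors $1/s_e!$. The tuples arising from $(\bz,U)$ thus have total weight at least $(\beta/p)^{|U|}y^{j+\ex(\bz,U)}$. Summing over feasible pairs proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:prob}
If $f$ is uniformly distributed in $\F_p^{[n]^2}$, then $\pi$ is good with probability $1-o(1)$, uniformly in $\pi$.
\end{lemma}

\begin{IEEEproof}
Any $k$ fixed trades with linearly independent vectors are all silent with probability $p^{-k}$. This applies to the set $U$ of every feasible pair, since its trades are accepted for some $f$.

First consider the event that $|U(z)|>L$ for some $z\in X$. Choose such a cell whose owner $(P,Q)$ was accepted earliest. Each cell of $P$ has a history of size at most $L$, so $L<|U(z)|\le rL+1$. The pair $((z),U(z))$ is feasible, and by~\eqref{eq:components} and~\eqref{eq:roots} its excess is at least $-1$. By Lemma~\ref{lem:count} with $j=1$, the event has probability at most
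\[
\beta^{-L}\cdot y\cdot\frac xy\le\frac2n .
\]

Now suppose that this event does not occur and that $\pi$ is not good. Then some silent trade $e_0=(P,Q)$ has $P\cup Q\subseteq X$ and is neither accepted nor the reverse of an accepted trade. Let $\bz$ list the cells of $P$ and then those of $Q$, and let $U$ be its history. The sequence $\bz$ determines $e_0$, and its length $j$ is even and at most $2r$. Since $|U|\le2rL$, the pair $(\bz,U)$ is feasible. There are at most $r$ possible values of $j$, and for each of them $(x/y)^j\le(4n^{1/5})^r$. We distinguish two cases.

\emph{Case 1: $v_{e_0}$ is not in the span of $\{v_e:e\in U\}$.} For a fixed pair of this kind, $e_0$ and all trades of $U$ are silent with probability $p^{-|U|-1}$. The excess is at least $-r/2$ by Lemma~\ref{lem:excess}(a). By Lemma~\ref{lem:count} and~\eqref{eq:p}, this case has probability at most
\[
r\,(4n^{1/5})^r\,\frac{y^{r/2}}p\le\big(8\sqrt r\,n^{-9/40}\big)^r=o(1).
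\]

\emph{Case 2: $v_{e_0}$ is in the span.} For a fixed pair of this kind, all trades of $U$ are silent with probability $p^{-|U|}$. The excess is at least $r/4$ by Lemma~\ref{lem:excess}(b). By Lemma~\ref{lem:count}, this case has probability at most
\[
r\,(4n^{1/5})^r\,y^{-r/4}\le\big(8\,n^{-1/40}\big)^r=o(1).
\]
Adding the three estimates proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cayley}]
By Lemma~\ref{lem:prob} and linearity of expectation, there is an $f$ for which $(1-o(1))\,n!$ permutations are good. Lemmas~\ref{lem:good} and~\ref{lem:code} give
\[
C(n,2t+1)\ge(1-o(1))\,\frac{n!}{2p}\ge\frac{1-o(1)}{1+3\varepsilon}\,\kappa_t\,\frac{n!}{n^{4t-1}} .
\]
As $\varepsilon$ was arbitrary, this is the middle inequality of the theorem. The last inequality follows from Lemma~\ref{lem:cs} and
\[
\kappa_tc_r=\frac{(1-1/r)^{r-1}}{2r^2}\ge\frac1{32\,\mathrm{e}\,t^2}.
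\]
For the first inequality, note that at least half of the words of any code have the same sign. Permutations of the same sign are at even distance, so in a code of distance $2t+1$ these words form a code of distance $2t+2$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:kendall}}

As in~\cite{bm,wzyg}, we combine inversion vectors with the following classical result.

\begin{lemma}[Bose and Chowla~\cite{bc}]\label{lem:bc}
Let $q$ be a prime power, $t\ge2$ and $m=(q^{t+1}-1)/(q-1)$. There are residues $g_1=0,g_2,\dots,g_{q+1}$ modulo $m$ such that the sums $g_{i_1}+\dots+g_{i_t}$ with $1\le i_1\le\dots\le i_t\le q+1$ are distinct.
\end{lemma}

In~\cite{wzyg} the number of inversions is restricted to one residue modulo $2t+1$. We allow two consecutive residues modulo $2t+2$ instead. The use of a sum check to balance the positive and negative parts of an error also appears in the Lee-metric codes of Roth and Siegel~\cite{rs}.

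\begin{IEEEproof}[Proof of Theorem~\ref{thm:kendall}]
For $2\le i\le n$ let $u_i(\pi)=|\{j<i:\pi^{-1}(j)>\pi^{-1}(i)\}|$. The vector $u(\pi)$ determines $\pi$, and an adjacent transposition changes exactly one of its coordinates, by $\pm1$. For residues $a$ modulo $2t+2$ and $b$ modulo $m$, let $\mathcal K_{a,b}$ be the set of $\pi\in\cS_n$ with
\[
\sum_{i=2}^nu_i(\pi)\equiv a\text{ or }a+1\pmod{2t+2},
\qquad
\sum_{i=2}^ng_i\,u_i(\pi)\equiv b\pmod m .
\]
Each permutation lies in two of these $(2t+2)m$ sets. Hence one of them has at least $n!/((t+1)m)$ elements.

Suppose that $\pi,\sigma\in\mathcal K_{a,b}$ and $d_K(\pi,\sigma)\le2t$. Write $u(\pi)-u(\sigma)=w^+-w^-$, where $w^+$ and $w^-$ are nonnegative vectors with disjoint supports, and let $A^+$ and $A^-$ be their coordinate sums. Then
\[
A^++A^-\le2t,\qquad A^+-A^-\equiv0\text{ or }\pm1\pmod{2t+2}.
\]
This forces $|A^+-A^-|\le1$, and hence $A^+,A^-\le t$. We also have $\sum_ig_iw_i^+\equiv\sum_ig_iw_i^-\pmod m$. Pad both sides to $t$ terms with copies of $g_1=0$. Lemma~\ref{lem:bc} gives $w^+=w^-$, so $\pi=\sigma$. Thus $\mathcal K_{a,b}$ has minimum distance at least $2t+1$.

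The inequality for distance $2t+2$ follows by passing to the more frequent sign, as before. For the asymptotic statement, take a prime $q\ge n-1$ with $q=(1+o(1))n$.
\end{IEEEproof}

\begin{remark}
The exponent $1/40$ in Theorem~\ref{thm:cayley} has not been optimized, and the proof does not give an efficient construction. For fixed $t$, the order of $C(n,2t+1)$ is still known only to lie between $n!/n^{4t-1}$ and $n!/n^{2t}$.
\end{remark}

\end{document}
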